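# The Optimal Split Between Communication Frequency and Message Size in Federated Learning under Cumulative Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how a total budget of bits should be divided between the number of communication rounds and the size of each message in distributed online stochastic optimization. For long horizons, many clients and high dimension, we determine the exact leading constant of the minimax cumulative regret as a function of the uplink and downlink budgets. The formula is optimal among all algorithms whose clients encode their own gradient streams, with arbitrary queries and an arbitrary server. When only one link is constrained, it is optimal among all algorithms. A single constrained link is best used continuously, whereas two are best used in synchronized bursts with a specific geometric spacing.

## I. Introduction

Suppose $M$ clients, connected through a server, minimize a strongly convex function on a subset of $\mathbb R^d$ from noisy gradients over $T$ steps. Salgia, Gabay, Zhao and Cohen [1] measure learning in this problem by cumulative regret, and communication by the total number of bits. Their algorithm CEAL is designed to attain logarithmic regret with $O(d\log(MT))$ bits.

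They argue that frequency and message size should be charged to a single budget. This raises a question that their analysis does not address: *what is the best way to divide that budget, and how much regret does it leave?* Doubling the frequency and halving the messages changes no order of growth, so an answer requires exact constants.

### A. Main Results

Allow $a\cdot\frac d2\log_2T$ uplink bits per client and $b\cdot\frac d2\log_2T$ broadcast bits. Measure regret in units of $\frac{\sigma^2}{2\alpha}\ln T$, the regret of a centralized learner with noise level $\sigma$ and strong convexity $\alpha$. For $a>0$ and $b,q>1$, define

$$
\rho(a,b;q)=\frac{q-1}{\ln q}\cdot\frac{1-q^{-a-1}}{1-q^{-a}}\cdot\frac{1-q^{-b}}{1-q^{1-b}},\qquad \rho^*(a,b)=\min_{q>1}\rho(a,b;q). \tag{1}
$$

We prove the following, letting $T$, then $M$, then $d$ tend to infinity.

1. An algorithm whose epochs grow by the factor $q$ attains regret $\rho(a,b;q)$.
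2. No algorithm with *nonadaptive encoders* does better than $\rho^*(a,b)$. Such encoders may use memory, variable lengths and any schedule, but see the broadcasts only through the gradients they encode.
3. No algorithm of any kind does better than $\max\{1+1/a,\ b/(b-1)\}$. This matches $\rho^*$ as either budget tends to infinity.

The optimal $q$ always exceeds one. For large equal budgets, it corresponds to messages of about **1.18 bits per coordinate**, with all further budget spent on additional rounds.

The third result also addresses the conjecture in [1] that order $d\log(MT)$ bits are needed for sublinear regret. Read literally, the conjecture fails, since independent SGD has regret $O(M\log T)$ without communication. In our model, however, logarithmic regret with a leading constant independent of $M$ requires $\Omega(d\log T)$ uplink bits and more than $\frac d2\log_2T$ downlink bits.

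### B. Related Work

Bit complexity under cumulative regret is treated at the level of orders in [1], [2]. The analyses of periodic averaging and compression in [3]–[6], and the lower bounds for distributed estimation in [7], also leave the leading constant undetermined. The distinction between adaptive and nonadaptive gradient processing is studied in [8]. Our nonadaptive class additionally allows memory.

The closest exact results concern control and tracking. On a logarithmic time scale, our single-link constants and the threshold $b=1$ are analogues of sequential rate-distortion and data-rate theorems [9], [10]. Kostina and Hassibi [11] study many causal encoders, without a constrained downlink. Cuff, Su and El Gamal [12] give bounds for a static two-link cascade. We know of no earlier version of (1).

Our algorithm uses error feedback [13] and random spherical codes. Our converse is in the spirit of Bode-integral bounds [14]. It borrows the use of perturbation determinants for Volterra operators [15], subharmonic minorants [16], and quadrature domains [17].

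## II. Problem Formulation

Let $\mathcal X$ be the ball of radius 2 in $\mathbb R^d$. The known class $\mathcal F$ consists of the $\alpha$-strongly convex, $\beta$-smooth functions on $\mathcal X$ with $L$-Lipschitz Hessian and minimizer $\|x^*\|\le1$. The last two conditions are additions to the model of [1].

At time $t$, client $m$ queries $x_t^m\in\mathcal X$ and observes $G_t^m=\nabla f(x_t^m)+\xi_t^m$. The noise is i.i.d. and centered, with $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2d}$ for all $v$. The regret is

$$R(T)=\sum_{m=1}^M\sum_{t=1}^T\big[f(x_t^m)-f(x^*)\big].$$

After each step, clients may send messages to the server, which may then broadcast. All parties know $T$ and share a random seed. Whether a link is used, and with which prefix-free code, is determined by the seed and the earlier messages known at both ends. Thus silence carries no free information, and a transcript's entropy given the seed is at most its expected length.

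Let $C_{\rm u}$ be the average number of bits sent per client, and $C_{\rm d}$ the number broadcast. An algorithm has *budget* $(a,b)$ if, on every instance,

$$\mathbb EC_{\rm u}\le\tfrac{ad}2\log_2T,\qquad \mathbb EC_{\rm d}\le\tfrac{bd}2\log_2T.$$

Its encoders are *nonadaptive* if the times and contents of each client's messages depend only on the seed and that client's observed gradients. This covers gradient quantization, sparsification, error feedback, and compressed local SGD updates on a preset schedule. CEAL's server chooses the epoch lengths, so CEAL falls only under our general lower bound.

Let $r_{\rm all}(a,b)$ be the minimax expected regret under budget $(a,b)$, divided by $\frac{\sigma^2}{2\alpha}\ln T$. Define $r_{\rm na}(a,b)$ likewise for nonadaptive encoders.

## III. Algorithm Description

The algorithm, BURST, has an epoch ratio $q$ and two small constants $\eta,\omega$ that do not depend on $T$.

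### A. Basic Structure of BURST

In a *warm-up*, client 1 queries each point of an $\omega$-net of $\mathcal X$ a total of $\lceil\sqrt{\ln T}\rceil$ times. It reports the sample means, rounded to a fixed and sufficiently fine finite grid, and the server relays them. By a fixed rule, everyone selects $\hat f\in\mathcal F$ whose gradients are within $\omega$ of the reports, or any member of $\mathcal F$ if none fits.

Let $x^{(1)}$ minimize $\hat f$. Put $\hat H=\nabla^2\hat f(x^{(1)})$ and $|x|=\|\hat H^{1/2}x\|$. Let $\mathcal B$ be the Euclidean ball of radius $(2+2\beta)\omega/\alpha$ around $x^{(1)}$.

In epoch $k\ge1$, all clients query $x^{(k)}$ for $n_k=\lceil q^k/\eta\rceil$ steps. They then transmit, and the server replies immediately.

As a safeguard, a client raises an *alarm* if the sum of its first $j$ gradients in an epoch has norm above $\sqrt j\ln^2T$. It then switches permanently to projected SGD, which has expected regret $O(\ln T)$ [18]. A flag bit in each message makes the others switch at the end of that epoch. The clients' encoders continue regardless, so they are nonadaptive.

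### B. The Epoch Lengths

Long epochs leave clients at an outdated point. Short epochs force small messages, so information waits at the client and again at the server. With $h=\frac12\ln q$, $a_1=a$ and $a_2=b-1$, the balance in (1) reads

$$
\rho=e^{-h}\,\frac{\sinh h}h\prod_{i=1}^2\frac{\sinh((a_i+1)h)}{\sinh(a_ih)}. \tag{2}
$$

**Lemma III.1.** *We have $\rho\ge\max\{\sinh h/h,\ 1+1/a_1,\ 1+1/a_2\}$. The function $\ln\rho$ is jointly convex in $(a_1,a_2,h)$, and $\rho^*$ is convex and nonincreasing. The minimizer $q^*>1$ is unique, and*
$$\rho^*(a,b)<\lim_{q\downarrow1}\rho(a,b;q)=\Big(1+\frac1a\Big)\frac b{b-1}.$$

### C. The Communication Strategy

**Quantization.** The quantizer $Q$ has parameters $(B,\delta)$. Given $v$, draw $2^B$ fresh uniform unit vectors from the seed, and let $c_*$ be the one best aligned with $v$. Round $\|v\|$ without bias to an adjacent multiple $j\delta$. Set $Q(v)=\sqrt\gamma\,j\delta\,c_*$, where $\sqrt\gamma=\mathbb E\langle c_*,v/\|v\|\rangle$.

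Rotation invariance gives $\mathbb EQ(v)=\gamma v$ and $\mathbb E\|Q(v)\|^2\le\gamma\|v\|^2+\delta^2$. Hence, for every $y$,

$$
\mathbb E\|y+Q(v)\|^2\le(1-\gamma)\|y\|^2+\gamma\|y+v\|^2+\delta^2. \tag{3}
$$

The cap $\{c:c_1\ge s\}$ has measure $(1-s^2)^{d/2+o(d)}$. Therefore $\gamma\to1-4^{-R}$ as $d\to\infty$ with $B/d\to R$.

**Encoding.** The index of $c_*$ takes $B$ bits. The Elias code for $j+1$ takes at most $2\log_2(2+\|v\|/\delta)+1$ bits.

Put $\nu=\sigma^2/(\alpha M)$. In epoch $k$, the uplink and downlink quantizers $Q_{\rm u}$ and $Q_{\rm d}$ have parameters

$$\big(\lfloor\tfrac{ad}2\log_2q-\sqrt d\rfloor,\ \eta\sigma\sqrt{n_k}\big),\qquad\big(\lfloor\tfrac{bd}2\log_2q-\sqrt d\rfloor,\ \eta\sqrt{\nu/n_k}\big).$$

Let $p=1-\gamma_{\rm u}$. For integers $j\le0$, set $n_j=q^j/\eta$ and $x^{(j)}=x^{(1)}$. Define $w_{kj}=(1-p^{k-j+1})n_j$ and $u_k=\sum_{j\le k}w_{kj}$.

> **Algorithm 1: BURST, end of epoch $k$** (initially $r_0^m=0$)
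>
> 1. Client $m$ forms $v_k^m$ by adding its gradients from the epoch to $r_{k-1}^m$. It sends $Q_{\rm u}(v_k^m)$ and stores $r_k^m=v_k^m-Q_{\rm u}(v_k^m)$.
> 2. With $\bar Q_j=\frac1M\sum_mQ_{\rm u}(v_j^m)$, the server computes
> $$z_k=\frac1{u_k}\Big(\sum_{j\le k}w_{kj}x^{(j)}-\hat H^{-1}\sum_{j=1}^k\bar Q_j\Big).$$
> 3. It broadcasts $\Delta_k=Q_{\rm d}(\hat H^{1/2}(z_k-x^{(k)}))$.
> 4. Everyone projects $x^{(k)}+\hat H^{-1/2}\Delta_k$ onto $\mathcal B$ in the norm $|\cdot|$ to obtain $x^{(k+1)}$.

## IV. Performance Analysis

All lemmas are proved in the appendices.

### A. Regret and Communication Cost

**Theorem IV.1.** *Fix $a>0$, $b>1$, $q>1$ and $\varepsilon>0$. There are $d_0,M_0$, depending only on these numbers and $\beta/\alpha$, with the following property. For $d\ge d_0$, $M\ge M_0$, suitable $\eta,\omega$ and all large $T$, BURST has budget $(a,b)$ and satisfies, on every instance,*
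$$\mathbb ER(T)\le(1+\varepsilon)\,\rho(a,b;q)\,\frac{\sigma^2}{2\alpha}\ln T.$$

*Proof.* Let $\mathcal G$ be the event that all warm-up reports are within $\omega$ of the true gradients. Call the run with alarms disabled the *reference run*.

**Lemma IV.2.** *Choose $\eta$ small, then $d,M$ large, then $\omega$ small. Conditionally on any warm-up in $\mathcal G$, each epoch of the reference run has expected regret at most $(1+\varepsilon/2)\frac{\sigma^2}{2\alpha}\rho\ln q$. Each quantizer input has second moment $O(\delta^2/\eta^2)$, uniformly in $d$, $M$ and $k$.*

There are $\ln T/\ln q+O(1)$ epochs. The norm and flag add $O(\log(1/\eta))$ expected bits to each message, which is below $\sqrt d/2$ for large $d$. The reference run therefore meets all three bounds on $\mathcal G$, with slack proportional to $\ln T$. The next lemma completes the proof.

**Lemma IV.3.** *The warm-up, the event $\mathcal G^c$ and the alarms add $o(\ln T)$ to the expected regret and to both expected communication costs.* ∎

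### B. Lower Bound

**Theorem IV.4.** *For every $d\ge1$, $a>0$ and $b>1$,*
$$\liminf_{M\to\infty}\liminf_{T\to\infty}r_{\rm na}(a,b)\ge\rho^*(a,b),$$
$$\liminf_{M\to\infty}\liminf_{T\to\infty}r_{\rm all}(a,b)\ge\max\Big\{1+\frac1a,\ \frac b{b-1}\Big\}.$$

In particular, with nonadaptive encoders, neither irregular epochs nor staggering over subspaces improves on BURST with $q=q^*$.

*Proof.* Take $f(x)=\frac\alpha2\|x-\theta\|^2$ and Gaussian noise. After rescaling, $G_t^m=x_t^m-\theta+\xi_t^m$ with $\xi_t^m\sim\mathcal N(0,I)$, and
$$R(T)=\frac{\sigma^2}{2\alpha d}\sum_{m,t}\|x_t^m-\theta\|^2.$$

Cut each link after $T^2$ bits. By Markov's inequality, this changes the worst-case expected regret by $o(1)$. Now draw $\theta\sim\mathcal N(0,I/\ln^2T)$. Inadmissible values have probability $e^{-\Omega(\ln^2T)}$ and contribute $o(1)$ to every cost. It thus suffices to bound the Bayes costs.

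**Reduction to windows.** For $\lambda,\mu\ge0$, let
$$c=\inf_{a'>0,\,b'>1}\big[\rho^*(a',b')+\lambda a'+\mu(b'-1)\big].$$
Consider a window $(t_0,\Lambda t_0]$ with integer $t_0\ge\ln^2T$. Let $\mathcal R_m$ be client $m$'s expected total squared error there, and $\mathcal R=\sum_m\mathcal R_m$. Let $\ell_{\rm u},\ell_{\rm d}$ be the expected communication costs there, in nats.

Suppose the encoders are nonadaptive or $\lambda\mu=0$. We claim that for every $\varepsilon>0$ there is an integer $\Lambda$ such that, for all large $M$, every such window satisfies

$$
\mathcal R+2\lambda\ell_{\rm u}+2\mu\ell_{\rm d}\ \ge\ \mathcal L:=(c+\mu-\varepsilon)\,d\ln\Lambda. \tag{4}
$$

Summing over $(1-o(1))\ln T/\ln\Lambda$ windows bounds the limiting normalized regret below by $c-\lambda a-\mu(b-1)$. Taking $(-\lambda,-\mu)$ to be a subgradient of $\rho^*$ at $(a,b)$ proves the first assertion. Taking $(\lambda,\mu)=(a^{-2},0)$ and $(0,(b-1)^{-2})$ proves the second, by Lemma III.1.

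**Conditioning.** Fix a small $\eta$ and a large $\Lambda$. Suppose (4) fails along a sequence of algorithms and windows with $M\to\infty$. Write $Y_t^m=x_t^m-G_t^m=\theta-\xi_t^m$.

Condition on the seed, all the $Y$'s up to time $t_0$, and one client's $Y$'s throughout the window. By averaging, we can choose this client, say client $M$, and the conditioned values so that the conditional costs satisfy

$$
(1-\eta)M\mathcal R_M+\eta\mathcal R+2\lambda\ell_{\rm u}+2\mu\ell_{\rm d}<\mathcal L. \tag{5}
$$

We keep this conditioning from now on. Client $M$'s queries and messages are then functions of the broadcasts. Put $N=M-1$. For large $N$, we have $\theta\sim\mathcal N(\hat\theta,I/(Nn_*))$ with $t_0\le n_*\le2t_0$. Renumber the window's steps as $1,\dots,n$, where $n=(\Lambda-1)t_0$.

**A triangular matrix.** Let $P$ be the first $B$ bits broadcast in the window, with $B\le\infty$ chosen below. Let $y_t$ be the posterior mean of $\theta$ given the part of $P$ received before step $t$. Define

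$$e_t=\sqrt N(\theta-y_t),\qquad \bar\xi_0=\sqrt{Nn_*}(\theta-\hat\theta),\qquad \bar\xi_s=\frac1{\sqrt N}\sum_{m\le N}\xi_s^m.$$

Let $S$ have blocks $S_{ts}=\mathbb E[e_t\bar\xi_s^\top]$ for $1\le t\le n$ and $0\le s\le n$, and a zero block row for $t=0$. Causality makes $S$ strictly block lower triangular.

The Gaussian vector $\sqrt{n_*}\bar\xi_0+\sum_{1\le s<t}\bar\xi_s$ is uncorrelated with every $Y_s^m$ with $s<t$ and $m\le N$. It is therefore independent of $y_t$. Its covariance with $\theta$ is $I/\sqrt N$, so

$$
\sqrt{n_*}\,S_{t0}+\sum_{1\le s<t}S_{ts}=I_d\qquad(1\le t\le n). \tag{6}
$$

For a matrix $X$ with singular values $s_i(X)$, set $\mathcal K(X)=\sum_ik(s_i(X))$, where

$$
k(s)=\inf_{0<x,y<1}\Big[\frac{s^2}{xy}-\lambda\ln(1-x)-\mu\ln(1-y)\Big]. \tag{7}
$$

The three terms will account for regret, uplink and downlink. The function $k$ is increasing with $k(0)=0$. Also, $k(\sqrt u)$ is concave, and $k(e^u)$ is convex by (9) below. Classical inequalities [19] then give the following.

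* **Weyl:** $\sum_ik(|\zeta_i|)\le\mathcal K(X)$, where the $\zeta_i$ are the eigenvalues of $X$.
* **Horn:** $\mathcal K(X_1X_2X_3)\le\sum_ik\big(s_i(X_1)s_i(X_2)s_i(X_3)\big)$, with singular values in decreasing order.
* **Rotfel'd:** $\mathcal K$ is subadditive when a matrix is split into blocks of rows or of columns.

The next two lemmas bound $\mathcal K(S)$ from opposite sides. The first is the main ingredient.

**Lemma IV.5.** *Every strictly block lower triangular matrix satisfying (6) has*
$$\mathcal K(S)\ge cd\ln(1+n/n_*)-d\,k(1).$$

**Lemma IV.6.** *Let $S_0$ be block column $0$ of $S$, and $S'$ the remaining columns. For a suitable $B$, along a subsequence,*
$$\|S_0\|_F^2+\mathcal K(S')\le M\mathcal R_M+2\lambda\ell_{\rm u}+2\mu\ell_{\rm d}-\mu d\ln\Lambda+O(d\ln\ln\Lambda),$$
*where the implied constant depends only on $\lambda,\mu$.*

By (7), $k(s)\le(1+\eta)s^2+C_\eta$. Subadditivity gives
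$$\mathcal K(S)\le(1+\eta)\big(\|S_0\|_F^2+\mathcal K(S')\big)+C_\eta d.$$
Combine this with both lemmas, (5), and $1+n/n_*\ge\Lambda/2$. Dividing by $d\ln\Lambda$ yields

$$\frac c{1+\eta}+\mu\le\frac{c+\mu-\varepsilon}{1-\eta}+O_\eta\Big(\frac{\ln\ln\Lambda}{\ln\Lambda}\Big).$$

This is false for small $\eta$ and large $\Lambda$, which proves (4). ∎

## V. Numerical Values

The table evaluates (1). Message sizes are in bits per coordinate.

| $(a,b)$ | $q^*$ | Uplink message | Downlink message | $\rho^*$ | Regret as $q\downarrow1$ |
|---|---|---|---|---|---|
| $(0.25,\,1.25)$ | 4.9 | 0.29 | 1.43 | 17.0 | 25 |
| $(1,\,2)$ | 2.5 | 0.66 | 1.31 | 3.21 | 4 |
| $(4,\,5)$ | 1.4 | 0.98 | 1.22 | 1.44 | 1.56 |

If $a=b\to\infty$ and $h=z/a$, then $a\ln\rho\to2z\coth z-z$. By convexity, the minimizers converge to $z\approx0.816$. The message size thus tends to $z/\ln2\approx1.18$ bits per coordinate, and $\rho^*-1\approx1.61/a$, against $2/a$ for continuous transmission.

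At the other extreme, $a\to0$ and $b\to1$, the ratio $q^*$ tends to about $8.6$. Bursts then reduce regret by the factor $\min_he^{-h}(\sinh h/h)^3\approx0.596$.

## VI. Conclusion

Formula (1) gives the asymptotic minimax regret of gradient compression under two bit budgets, together with a schedule that attains it. Two questions remain open. With both links constrained and adaptive encoders allowed, our bounds place the optimum between $\max\{1+1/a,b/(b-1)\}$ and $\rho^*$, without determining it. Our codebooks also have exponential size, and we have not given a computationally efficient version.

## Appendix A. Helper Lemmas for the Algorithm

### Proof of Lemma III.1

Each ratio in the product (2) is at least $e^h$ and at least $1+1/a_i$. This gives the lower bounds. Next,

$$\ln\rho=-h+\ln\frac{\sinh h}h+\sum_{i=1}^2\int_0^1h\coth((a_i+s)h)\,ds.$$

The function $h\coth(ah)$ is decreasing and strictly convex in $a$. With $z=ah$, its Hessian in $(a,h)$ has determinant $4h^2(z\coth z-1)/\sinh^4z>0$. Also, $\ln(\sinh h/h)$ is strictly convex. Hence $\ln\rho$ is jointly convex, strictly so in $h$, and partial minimization shows that $\rho^*$ is convex.

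Finally, $\partial_h\ln\rho\to-1$ as $h\downarrow0$, and $\rho\to\infty$ as $h\to\infty$. So the minimizer is unique and positive. ∎

### Proof of Lemma IV.2

On $\mathcal G$, we have $\|\nabla f-\nabla\hat f\|\le(2+2\beta)\omega$ on $\mathcal X$, so $x^*\in\mathcal B$. Comparing the two gradients at distance $\sqrt\omega$ from $x^*$ gives $\|\hat H-\nabla^2f(x^*)\|=O(\sqrt\omega)$. For small $\omega$, it follows that

$$
|x-x^*-\hat H^{-1}\nabla f(x)|\le\eta|x-x^*|\quad(x\in\mathcal B),\qquad |x^{(1)}-x^*|^2\le\eta^2\nu/n_0. \tag{8}
$$

Integrating along a segment gives $f(x)-f(x^*)\le\frac{1+\eta}2|x-x^*|^2$ on $\mathcal B$.

Take $M\ge(\beta/(\alpha\eta))^2$. Take $d$ so large that $p$ and $1-\gamma_{\rm d}$ are within $\eta$ of $q^{-a}$ and $q^{-b}$. From here on, constants depend only on $a,b,q,\varepsilon$. Set

$$W=\frac{1-q^{-a}}{(1-q^{-1})(1-q^{-a-1})},\qquad A=\frac{1-q^{-b}}{W(1-q^{1-b})}.$$

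Then $u_k=(1+O(\eta))Wn_k$ and $qA=\rho\ln q$. We prove by induction that
$$D_k:=\mathbb E|x^{(k+1)}-x^*|^2\le(1+\varepsilon/4)A\nu/n_k.$$
The case $k=0$ follows from (8). Assume the bound for all indices below $k$.

*Uplink.* For $1\le j\le k$, the hypothesis gives $n_j^2\,\mathbb E\|\nabla f(x^{(j)})\|^2=O(\eta^2)\sigma^2n_j$. Apply (3) with $y=-v$, and Young's inequality, to get
$$\mathbb E\|v_j^m\|^2\le(1+\eta)p\,\mathbb E\|v_{j-1}^m\|^2+(1+O(\eta))\sigma^2n_j,$$
where $v_0^m=0$. Hence $\mathbb E\|v_j^m\|^2\le(1+O(\eta))\sigma^2n_j/(1-p/q)$.

Let $\Xi_j^m$ be the noise sum in epoch $j$, and $\chi_j^m=Q_{\rm u}(v_j^m)-(1-p)v_j^m$. By (3), $\mathbb E\|\chi_j^m\|^2\le p(1-p)\mathbb E\|v_j^m\|^2+\eta^2\sigma^2n_j$. Unrolling $r_j^m=pv_j^m-\chi_j^m$ gives

$$\sum_{j=1}^k\bar Q_j=\sum_{j=1}^kw_{kj}\nabla f(x^{(j)})+Z_k,\qquad Z_k=\frac1M\sum_m\sum_{j=1}^k\big[(1-p^{k-j+1})\Xi_j^m+p^{k-j}\chi_j^m\big].$$

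The $\Xi$'s and $\chi$'s are orthogonal martingale differences. Therefore

$$\mathbb E\|Z_k\|^2\le(1+O(\eta))\frac{\sigma^2n_k}M\sum_{i\ge0}q^{-i}\Big[(1-p^{i+1})^2+\frac{p^{2i+1}(1-p)}{1-p/q}\Big].$$

The sum equals $\frac1{1-1/q}-\frac p{1-p/q}=W+O(\eta)$.

*Server.* By (8) and the hypothesis, $z_k-x^*$ differs from $-\hat H^{-1}Z_k/u_k$ by a vector whose root mean square $|\cdot|$-norm is at most

$$\frac{O(\eta)}{u_k}\Big(\sqrt{\nu n_0}+\sum_{j=1}^kn_j\sqrt{\nu/n_{j-1}}\Big)=O(\eta)\sqrt{\nu/n_k}.$$

Since $\hat H\succeq\alpha I$, we obtain $\mathbb E|z_k-x^*|^2\le(1+O(\eta))\nu/(Wn_k)$.

*Downlink.* Projection does not increase the error, so (3) gives

$$D_k\le(1-\gamma_{\rm d})D_{k-1}+\gamma_{\rm d}\,\mathbb E|z_k-x^*|^2+\frac{\eta^2\nu}{n_k}\le\frac{A\nu}{n_k}\Big[1+\frac\varepsilon4q^{1-b}+O(\eta)\Big].$$

Because $b>1$, this closes the induction for small $\eta$. Epoch $k$ has expected regret at most $\frac{1+\eta}2Mn_kD_{k-1}$, which gives the stated bound. The bounds on quantizer inputs follow from those on $v_k^m$, $z_k-x^*$ and $D_{k-1}$. ∎

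### Proof of Lemma IV.3

Here constants may depend on everything except $T$ and the instance. The warm-up costs $O(\sqrt{\ln T})$ regret and $O(1)$ bits, and $\Pr(\mathcal G^c)=e^{-\Omega(\sqrt{\ln T})}$.

Outside an event of probability $O(T^{-2})$, every sum of the first $j$ noise vectors in an epoch has norm at most $\frac12\sqrt j\ln^2T$. That event contributes $o(1)$ regret. Off it, a first alarm in epoch $k$ requires $n_k\|\nabla f(x^{(k)})\|^2\ge\frac14\ln^4T$ in the reference run. Lemma IV.2 and Markov's inequality therefore bound the probability of any alarm by $O(\ln^{-3}T)$. So the SGD phases contribute $o(1)$ regret.

Off the same event, passing $j$ steps without an alarm implies $j\|\nabla f(x^{(k)})\|^2\le\frac94\ln^4T$. Since $f-f(x^*)\le\|\nabla f\|^2/(2\alpha)$, the regret before switching is $O(\ln^5T)$. Thus $\mathcal G^c$ also contributes $o(1)$.

In the actual run, all quantizer inputs have second moments polynomial in $T$. Each message length therefore has second moment $O(\ln^2T)$. By Cauchy–Schwarz, the $O(\ln T)$ messages contribute $O(\sqrt{\ln T})$ expected bits on the event of an alarm or $\mathcal G^c$. ∎

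## Appendix B. Helper Lemmas for the Lower Bound

### Proof of Lemma IV.5

We may assume that $\lambda_1=\lambda$ and $\lambda_2=\mu$ are positive. The other cases follow by decreasing the multipliers, since $k$ converges pointwise and $c$ is monotone.

Let $\phi(t)=t^3/((t+\lambda_1)(t+\lambda_2))$, and let the increasing function $t(s)$ solve $\phi(t)=s^2$. The minimizers in (7) are $t/(t+\lambda_i)$, so

$$
k(s)=t+\sum_{i=1}^2\lambda_i\ln(1+t/\lambda_i),\qquad sk'(s)=2t(s). \tag{9}
$$

We will construct a continuous subharmonic function $g$ on $\mathbb C$ with

$$
g(0)=0,\qquad k(|\zeta|)\ge g(\zeta)+2c\ln|1-\zeta|. \tag{10}
$$

**Step 1: (10) implies the lemma.** Let $J=(\sqrt{n_*}I,I,\dots,I)^\top$ and $E=(I,0,\dots,0)^\top$. Equation (6) says that $(I-S)J=\sqrt{n_*}E$. Put $S_w=S+wEJ^\top/\sqrt{n_*+n}$, with eigenvalues $\zeta_i(w)$. As $\det(I-S)=1$,

$$\det(I-S_w)=\big(1-w\sqrt{1+n/n_*}\big)^d.$$

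The function $\sum_ig(\zeta_i(w))$ is continuous. Off a finite set, the eigenvalues are locally holomorphic, so it is subharmonic there and hence everywhere. It vanishes at $w=0$ because $S$ is nilpotent. Its mean over $|w|=1$ is therefore nonnegative.

For $|w|=1$, the Rotfel'd and Weyl inequalities and (10) give
$$\mathcal K(S)+d\,k(1)\ge\mathcal K(S_w)\ge\sum_ig(\zeta_i(w))+2c\ln|\det(I-S_w)|.$$
Averaging over the circle proves the lemma.

**Step 2: a rational map.** By Lemma III.1, the function $\rho+\sum_i\lambda_ia_i$ attains its infimum $c$ at an interior point $(a_1,a_2,h)$. Stationarity gives

$$
\lambda_i=\frac{\rho h\sinh h}{\sinh(a_ih)\sinh((a_i+1)h)},\qquad c=\rho h\Big(\coth h+\sum_{i=1}^2\coth((a_i+1)h)-1\Big). \tag{11}
$$

Set $h_0=h$ and $h_i=(2a_i+1)h$ for $i=1,2$. Put $r_i=e^{-h_i}$, $r=r_0$ and $A=2h\rho$. Define

$$\tau(z)=\frac{2A\sinh h}{2\cosh h-z-1/z},\qquad F(z)=\frac{Cz}{\prod_{i=0}^2(1-r_iz)},$$

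where $C>0$ and $C^2=A(1-r^2)\prod_{i=1}^2(1-r_ir)(1-r_i/r)$. The first equation in (11) is equivalent to $A\sinh h=\lambda_i(\cosh h_i-\cosh h)$. It yields

$$
1+\frac{\tau(z)}{\lambda_i}=\frac{2\cosh h_i-z-1/z}{2\cosh h-z-1/z},\qquad F(z)F(1/z)=\phi(\tau(z)). \tag{12}
$$

Moreover, $F(r)=1$, because (1) gives
$$F(r)^2=\frac A{q-1}\prod_{i=1}^2\frac{1-q^{-a_i}}{1-q^{-a_i-1}}=1.$$

The only pole of $\tau F'/F$ in the closed unit disc is at $r$. Its residue is $A\big(1+\sum_{i=0}^2\frac{rr_i}{1-rr_i}\big)$, which equals $c$ by (11). Hence
$$u(z)=\operatorname{Re}\int_0^z\tau F'/F$$
equals $c\ln|1-z/r|$ plus a harmonic function vanishing at $0$. Let $V=k(|F|)-2u$. Then $V(0)=0$ and, by (9),

$$
\partial_zV=\big[t(|F(z)|)-\tau(z)\big]F'(z)/F(z). \tag{13}
$$

On the unit circle, (12) gives $t(|F|)=\tau$. So $\nabla V=0$ there, and $V$ is constant there.

The circular mean of $\tau$ is $A$, and that of $\ln(2\cosh h_i-z-1/z)$ is $h_i$. By (9) and (12), the mean of $k(|F|)$ is $A+2h\sum_i\lambda_ia_i=2hc$. The mean of $2u$ is also $2hc$. Thus $V=0$ on the unit circle.

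**Step 3: $F$ is injective.** Let $E_1,E_2,E_3$ be the elementary symmetric polynomials in $r_0,r_1,r_2$. Then
$$C/F(z)=1/z-E_1+E_2z-E_3z^2.$$
Put $l(y)=\ln|F(-y)|$ and $D(y)=l(y)-l(1/y)$. For $0<y<1$, subtracting $C/|F(-y)|$ from $C/|F(-1/y)|$ shows that

$$
\operatorname{sign}D(y)=\operatorname{sign}\big(E_2+E_3(y+1/y)-1\big). \tag{14}
$$

By (12), $\phi(\tau(-y))=e^{l(y)+l(1/y)}$. Integrating (9) along this parametrization gives $k(|F(-1)|)=\int_0^1\tau(-y)\,d[l(y)+l(1/y)]$. Also, $u(-1)=\int_0^1\tau(-y)\,dl(y)$. Therefore

$$0=V(-1)=-\int_0^1\tau(-y)\,dD(y)=\int_0^1D(y)\,d\tau(-y).$$

The boundary terms vanish because $D(1)=0$ and $\tau(-y)D(y)=O(y|\ln y|)$ near $0$.

Since $\tau(-y)$ is strictly increasing, $D$ cannot be positive throughout $(0,1)$. By (14), $E_2+2E_3<1$. For distinct nonzero $z,z'$ in the closed disc, it follows that

$$\frac C{F(z)}-\frac C{F(z')}=(z'-z)\Big[\frac1{zz'}-E_2+E_3(z+z')\Big]\ne0.$$

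The same bound gives $F'\ne0$. So $F$ maps the disc conformally onto a domain $\Omega\ni0,1$ with analytic boundary. As $F$ has real coefficients and $F'(0)>0$, it preserves the sign of the imaginary part.

**Step 4: positivity.** Define $v=V\circ F^{-1}$ on $\Omega$, and $v=0$ elsewhere. By Step 2, $v$ is $C^1$ off $\{0,1\}$.

By Step 3, $l$ is increasing on $(0,1)$. Equations (12) and (13) then show that $\frac d{dy}V(-y)$ has the sign of $D(y)$. By (14), this sign is first positive and then negative. Since $V(0)=V(-1)=0$, we get $v\ge0$ on the negative real axis.

For $\zeta=se^{i\vartheta}=F(z)$ in the upper half-plane, (13) gives $\partial_\vartheta v=2\operatorname{Im}\tau(z)$. This is negative, because $\operatorname{Im}(z+1/z)<0$ in the upper half-disc. Outside $\Omega$, the derivative is zero. Hence $v(se^{i\vartheta})\ge v(-s)\ge0$. By symmetry and continuity, $v\ge0$ everywhere.

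Finally, set $g=k(|\zeta|)-2c\ln|1-\zeta|-v$. In $\Omega$, this equals $2u\circ F^{-1}-2c\ln|1-\zeta|$, which is harmonic because the singularities at $1$ cancel. Outside $\bar\Omega$, it is subharmonic because $k(e^u)$ is convex in $u$. It is $C^1$ across $\partial\Omega$, so its Laplacian has no mass on that curve. Thus $g$ is subharmonic on $\mathbb C$ and satisfies (10). ∎

### Proof of Lemma IV.6

Throughout, terms with a zero multiplier are omitted.

**Step 1: an information inequality.** Let $X\sim\mathcal N(0,I_d)$. Let $Z$ be centered and uncorrelated with $X$, with covariance $\Psi\preceq I$. Let $e=AX+\varphi(P)$ be square integrable, with $P$ discrete and $A^\top A\succeq\kappa I$. If $\mu=0$, or if $(X,Z)$ is jointly Gaussian, then

$$
\|\mathbb EeX^\top\|_F^2+\mathcal K(\mathbb EeZ^\top)\le\mathbb E\|e\|^2-\lambda\ln\det(I-\Psi)+\mu\Big[2H(P)-d\ln\frac{\kappa d}{\mathbb E\|e\|^2}\Big]. \tag{15}
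$$

To see this, let $\tilde e=e-(\mathbb EeX^\top)X$ and $\Phi=(\mathbb E\tilde e\tilde e^\top)^{1/2}$. Then $\|\Phi\|_F^2=\mathbb E\|e\|^2-\|\mathbb EeX^\top\|_F^2$. Whiten $\tilde e$ and $Z$ on their ranges, and let $\Gamma$ be the cross-moment matrix of the results. It is a contraction, and $\mathbb EeZ^\top=\Phi\Gamma\Psi^{1/2}$. Horn's inequality and (7) give

$$\mathcal K(\mathbb EeZ^\top)\le\|\Phi\|_F^2-\lambda\ln\det(I-\Psi)-\mu\ln\det(I-\Gamma^\top\Gamma).$$

Linear prediction of the whitened $Z$ from $\tilde e$ has error matrix $I-\Gamma^\top\Gamma$. In the Gaussian case, $Z$ is independent of $X$, so the maximum-entropy bound gives
$$-\tfrac12\ln\det(I-\Gamma^\top\Gamma)\le I(Z;X,P)\le H(P\mid X)=H(P)-I(X;P).$$
Finally, $X$ can be estimated from $P$ with mean squared error at most $\mathbb E\|e\|^2/\kappa$. Thus $I(X;P)\ge\frac d2\ln(\kappa d/\mathbb E\|e\|^2)$, which proves (15).

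**Step 2: the uplink.** Stack $e$, $\xi^m$, $\bar\xi$ and $G^m$ over steps $1,\dots,n$. Then $e$ has the form in Step 1, with $X=\bar\xi_0$ and $A^\top A=(n/n_*)I$. We may take $\kappa=(\Lambda-1)/2$.

Let $U=(U^1,\dots,U^N)$ be the uplink messages in the window. They determine the broadcasts. Given $\theta$, each event $\{U=u\}$ is an intersection of events concerning single clients. So the $\xi^m$ are independent given $(U,\theta)$.

Put $Z=\mathbb E[\bar\xi\mid U,\theta]$, which is uncorrelated with $X$. Apart from its zero rows, $S'$ equals $\mathbb EeZ^\top$. With $\Sigma_m=\mathbb E\operatorname{Cov}(\xi^m\mid U,\theta)$, conditional independence gives $I-\Psi=\frac1N\sum_m\Sigma_m$. Concavity of $\ln\det$ and the maximum-entropy bound yield

$$
-\ln\det(I-\Psi)\le\frac2N\sum_mI(\xi^m;U\mid\theta)\le\frac2NH(U)\le\frac{2M}N\ell_{\rm u}. \tag{16}
$$

The same argument applies after projecting all noise vectors onto any fixed subspace. We also have $H(P)\le\ell_{\rm d}$.

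If $\lambda\mu=0$, take $B=\infty$, so that $\mathbb E\|e\|^2\le M\mathcal R_M=O(d\ln\Lambda)$ by (5). For $\mu=0$, apply (15) and (16). For $\lambda=0$, apply (15) with $\bar\xi$ in place of $Z$. This proves the lemma in both cases.

**Step 3: bounded dimension.** Now let $\lambda,\mu>0$, with nonadaptive encoders. By (5), $\mathcal R$, $\ell_{\rm u}$ and $\ell_{\rm d}$ are bounded as $N\to\infty$.

Until $B$ bits have been broadcast, $y_t$ is the best estimate from all broadcasts. The probability of reaching $B$ bits is $O(1/B)$, and $\mathbb E\|e_t\|^4=O(d^2/n_*^2)$ by Jensen's inequality. Cauchy–Schwarz therefore provides a finite $B$, independent of $N$, with
$$\mathbb E\|e\|^2\le M\mathcal R_M+1.$$

The vector $e$ lies in a subspace of dimension at most $2^B+d$. Express it in orthonormal coordinates there. Likewise, project the noise vectors and $Z$ onto the row space of $S'$. The nonzero singular values are unchanged.

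All dimensions and fourth moments are now bounded. Along a subsequence, the dimensions are constant, $A$ converges, and $(X,Z,P,e)$ converges in law and in second moments. The limit retains the form $e=AX+\varphi(P)$, and $H(P)$ converges. If the limiting $(X,Z)$ is Gaussian, then (15) for the limit and (16) finish the proof.

**Step 4: the limit is Gaussian.** Fix a unit vector $w$ in the reduced coordinates, and let $v_m=\operatorname{Var}(\langle w,\xi^m\rangle\mid U,\theta)$. We first show that $\bar v=\frac1N\sum_mv_m$ satisfies $\mathbb E|\bar v-\mathbb E\bar v|\to0$. This is the only place where nonadaptivity is used.

Let $g_m$ be $\langle w,G^m\rangle$ clipped to $[-K,K]$, and let $v_m'=\operatorname{Var}(g_m\mid U,\theta)$. Since $\sum_m\mathbb E\|G^m-\xi^m\|^2\le\mathcal R=O(1)$,
$$\frac1N\sum_m\mathbb E|v_m-v_m'|\le\epsilon_K+o(1),\qquad\text{where }\epsilon_K\to0\text{ as }K\to\infty.$$

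Let $\mathbb Q$ keep the law of $\theta$ but make all gradients in the window independent standard Gaussians, independent of $\theta$. The true law of $(\theta,G^1,\dots,G^N)$ has relative entropy at most $\mathcal R/2$ with respect to $\mathbb Q$.

Each $U^m$ is a function of $G^m$ alone. So under $\mathbb Q$, the law of the gradients given $(U,\theta)$ is a product of laws $\mathbb Q_m(\cdot\mid U^m)$. The chain rule and superadditivity of relative entropy give

$$\sum_m\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(G^m\mid U,\theta)\,\big\|\,\mathbb Q_m(\cdot\mid U^m)\big)\le\mathcal R/2.$$

By Pinsker's inequality, $v_m''=\operatorname{Var}_{\mathbb Q}(g_m\mid U^m)$ satisfies $\frac1N\sum_m\mathbb E|v_m'-v_m''|\to0$.

Under $\mathbb Q$, the $v_m''$ are independent and bounded, so their average concentrates. It also concentrates under the true law, because every event $\mathcal E$ satisfies
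$$\Pr(\mathcal E)\le\frac{\mathcal R/2+\ln2}{\ln(1/\mathbb Q(\mathcal E))}.$$
Letting $K\to\infty$ proves the assertion about $\bar v$. Note that $\mathbb E\bar v=w^\top(I-\Psi)w$.

Given $(U,\theta)$, the variable $\langle w,\bar\xi-Z\rangle$ is a normalized sum of $N$ independent centered terms. Their expected third absolute moments are bounded. Lindeberg's replacement bound therefore gives, for each real $s$,

$$\mathbb E\Big|\mathbb E\big[e^{is\langle w,\bar\xi-Z\rangle}\mid U,\theta\big]-e^{-s^2w^\top(I-\Psi)w/2}\Big|\to0.$$

Multiply the difference by $e^{i\langle w_0,X\rangle+is\langle w,Z\rangle}$ and take expectations. Since $(X,\bar\xi)$ is standard Gaussian, we obtain

$$\mathbb Ee^{i\langle w_0,X\rangle+is\langle w,Z\rangle}-e^{-\|w_0\|^2/2-s^2w^\top\Psi w/2}\to0$$

for all $w_0$, $w$ and $s$. The limiting $(X,Z)$ is Gaussian, as required. ∎
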